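# The Exact Price of Soft Ranks in Ensemble Selective Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble selective classification combines confidence scores by minimizing SoftRank-AURC, a sigmoid-smoothed version of the area under the risk-coverage curve (AURC). The smoothing is expected to be harmless at low temperature. However, the learner chooses the scale of its scores, so it can undo any choice of temperature. We ask what the smoothing then costs, and determine the worst case. If the best ensemble has AURC $A^*$, the learned one can have AURC $(1+o(1))A^*\log_2(1/A^*)$ as $A^*\to0$, and no more. It can be far worse than random abstention even when a base score is Bayes optimal. Isotonic pooling of the learned score lowers the price to a factor of exactly $1/\log2$. If the sigmoid is also shifted by $b\ge0$, the factor is exactly $\max\{1,1/\log(1+e^b)\}$, so the price vanishes if and only if $b\ge\log(e-1)$. This yields an oracle inequality with leading constant one and no smoothing term, valid at every temperature. The main tool is a sharp inequality for logistic soft ranks.

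## 1 Introduction

Selective classification (SC) lets a classifier reject the inputs on which a confidence score is low [2]. Since no single score is best across tasks, Zhang, Chen, Li and Sun [1] learn a weighted ensemble of $T$ base scorers. Their objective, SoftRank-AURC, writes AURC as a rank-weighted error and replaces each comparison between two scores by a sigmoid of temperature $\kappa$. Their analysis suggests that the result competes with the best base scorer, up to estimation error and a bias of order $\kappa\log(e/\kappa)$.

This bias is a function of $L_G\kappa$, where $L_G$ must bound the density of the *learned* score [1, App. B.2]. But the loss depends on the weights $\omega$ only through $\omega/\kappa$. Lowering $\kappa$ may simply shrink the learned weights and leave $L_G\kappa$ unchanged. The learner also has a reason to shrink them: with error rate $p$, a constant scorer has AURC $p$ but is charged only $p\log2$. In other words, **SoftRank-AURC discounts near-ties, and the learner can create near-ties at any temperature**.

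In this paper, we ask: **how much can this discount cost, and how little must the loss change to remove it?** Our contributions include

- **Proving** a sharp inequality for soft ranks, which compares the loss with AURC for every scorer and every distribution (Sec. 3.3);
- **Deriving** a generalization bound with no smoothing term, after shifting the sigmoid by $\log(e-1)$ and pooling the learned score (Secs. 3.2 and 3.3);
- **Constructing** two-scorer instances showing that the constants are exact and that neither change can be dropped (Sec. 4).

Table 1: Worst-case AURC of the learned ensemble with unlimited data, as $A^*\to0$.

| Shift | Without pooling | With pooling |
|---|---|---|
| $b=0$, as in [1] | $\sim A^*\log_2(1/A^*)$ | $A^*/\log 2$ |
| $0<b<\log(e-1)$ | $\sim A^*\log(1/A^*)/\log(1+e^b)$ | $A^*/\log(1+e^b)$ |
| $b=\log(e-1)$ | $\sim A^*\log(1/A^*)$ | $A^*$ |

## 2 Technical Background & Related Work

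**SC setup and AURC** Fix a classifier, and let $\eta\in\{0,1\}$ indicate that it errs on the input $x$. Primes denote an independent copy, and $\mathbb E'$ averages over that copy. Logarithms are natural. For a scorer $S$ and an independent $\xi\sim\mathrm{Unif}(0,1)$, the rank

$$V=\Pr{}'(S(x')>S(x))+\xi\Pr{}'(S(x')=S(x))$$

is uniform on $(0,1)$. At coverage $v$ we accept when $V\le v$, so ties are broken at random. The accepted error mass $E_S(v)=\mathbb E[\eta\,\mathbb I\{V\le v\}]$ is nondecreasing and 1-Lipschitz. Fubini's theorem gives the rank formula of [3]:

$$\mathrm{AURC}(S)=\int_0^1\frac{E_S(v)}{v}\,dv=\mathbb E[\eta\log(1/V)].$$

**Pooling** Let $H_S$ be the greatest convex minorant of $E_S$, and define the *pooled* AURC

$$\overline{\mathrm{AURC}}(S)=\int_0^1\frac{H_S(v)}v\,dv .$$

For nondecreasing $g$, the curve $E_{g\circ S}$ interpolates points on the graph of $E_S$. Hence $\mathrm{AURC}(g\circ S)\ge\overline{\mathrm{AURC}}(S)$. On a finite sample, equality is attained by merging the score values along each edge of $H_S$. This is the pool-adjacent-violators (PAV) algorithm [4].

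**Smooth surrogates for AURC** The SELE loss is Fisher consistent over all scorers [5], which does not give a guarantee within an ensemble family. Sigmoid-smoothed AURC weights are used for calibration in [6]. The closest result to ours is [1, Thm. 2], discussed above. Our bounds need no control of the density of the learned score.

**Smoothing bias in ranking** Sigmoid ranks are standard in retrieval [7, 8], and the approximation error is bounded in [7] through the smallest gap between scores. Ustimenko and Prokhorenkova [9] identify ties as a source of smoothing bias. They remove it in a limit where the noise vanishes and a label-dependent shift diverges. Ramzi et al. [10] note that the sigmoid loss for average precision is not an upper bound, and use a function that dominates the step instead. Mohri and Zhong [11] obtain tight constants for margin-shifted surrogates of the pairwise preference loss. In contrast, we keep the sigmoid and find the exact cost of each finite shift. No pointwise domination is available here, since a top-ranked error can have an arbitrarily large AURC weight and a bounded soft weight.

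**Ideas we borrow** The shifted sigmoid is the win probability in the Rao–Kupper model of comparisons with ties [12]. One step of our proof ranks randomly perturbed scores, as in [9, 13]. Remark 8 uses the Landau–Moon condition on tournament scores; see [14].

## 3 Our Method: Shifted and Pooled SoftRank-AURC

We describe the ensembles in Sec. 3.1, modify the training procedure in Sec. 3.2, and state the guarantees in Sec. 3.3.

### 3.1 Problem formulation

As in the analysis of [1], the normalized base scorers $s_1,\dots,s_T$ are fixed functions with values in $(0,1)$. Let $\mathcal S$ be either of the two families introduced there:

$$S_{\rm scr}=\sum_t\omega_ts_t,\qquad S^\beta_{\rm slr}=\sum_t\omega_t\tanh\frac{s_t-\gamma_t}{\beta}.$$

Here $\beta>0$ is fixed, $\gamma\in[0,1]^T$, and $\omega\in\mathbb R_+^T$ is unconstrained, as in [1, Alg. 2]. We observe $N\ge2$ i.i.d. calibration pairs $(x_i,\eta_i)$. Hats denote quantities computed under their empirical distribution.

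### 3.2 The loss and our algorithm

Let $\sigma(u)=1/(1+e^{-u})$. For a shift $b\ge0$, define

$$\boxed{\;q_S(x)=\mathbb E'\sigma\Big(\frac{S(x')-S(x)}{\kappa}-b\Big),\qquad L_b(S)=\mathbb E[-\eta\log q_S(x)].\;}$$

The empirical loss $\widehat L_0$ is exactly SoftRank-AURC, including its self-comparisons. We write

$$\lambda_b=\log(1+e^b),\qquad \rho_b=\max\{1,1/\lambda_b\},\qquad b^*=\log(e-1)\approx0.541 .$$

A constant scorer is charged $\lambda_b$ times its AURC, so $b^*$ is the shift that prices it correctly. The difficulty is to show that this shift also suffices for every other scorer.

**Algorithm 1** Shifted and pooled SoftRank-AURC

1. Minimize $\widehat L_{b^*}$ over $\mathcal S$, obtaining $\widehat S$.
2. Run PAV on the same calibration set. Extend the result to a nondecreasing step function $\widehat g_{\widehat S}$ on $\mathbb R$.
3. Deploy $\widehat g_{\widehat S}\circ\widehat S$, breaking ties at random.

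**The benchmark** Let $A^*$ be the infimum of AURC over $\mathcal S$ when $b=0$. When $b>0$, take the infimum over the members of $\mathcal S$ whose score distribution has no atoms. This restriction disappears if an independent uniform variable is added as a base scorer. Indeed, giving it a vanishing weight reproduces random tie-breaking, and the AURC converges because $\log(1/V)$ is always standard exponential, hence uniformly integrable.

### 3.3 Theoretical analysis

The smallest total AURC weight that a set of probability $m$ can receive is $\Phi(m)=\int_{1-m}^1\log(1/v)\,dv$. Our first result says how far below this the soft weights can fall.

**Theorem 1** (Soft-rank inequality). *For every distribution, scorer $S$, $\kappa>0$, $b\ge0$, and set of inputs $A$ with probability $m$,*

$$\mathbb E[-\mathbb I_A\log q_S]\ \ge\ \Phi(m)/\rho_b .$$

For example, taking $m=1$ and $b=b^*$ shows that all positive numbers $w_1,\dots,w_N$ satisfy

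$$\prod_{i=1}^N\ \sum_{j=1}^N\frac{w_j}{w_j+(e-1)w_i}\ \le\ \Big(\frac Ne\Big)^N .$$

Equality holds when the $w_i$ are equal. By Stirling's formula, the $N$-th roots of the two sides are also asymptotically equal when the $w_i$ are widely separated. A proof must therefore be tight in both regimes.

Let $\Psi(m)=m\log(e/m)$ on $[0,1]$, with $\Psi(m)=1$ for $m>1$.

**Theorem 2** (Comparison with AURC). *For every distribution, scorer $S$, $\kappa>0$ and $b\ge0$,*

$$\overline{\mathrm{AURC}}(S)\le\rho_b\,L_b(S),\qquad \mathrm{AURC}(S)\le\Psi\big(\overline{\mathrm{AURC}}(S)\big).$$

Theorem 2 applies to the empirical distribution itself, so we never need uniform convergence of the soft loss.

**Theorem 3** (Generalization without smoothing bias). *Fix $b\ge0$ and $\delta\in(0,1)$, and let $\varepsilon_N=\sqrt{(T\log N+\log(1/\delta))/N}$. With probability at least $1-\delta$, the following hold for all $\kappa>0$, with $C$ depending only on $b$.*

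*(i) Every $S\in\mathcal S$ satisfies $\mathrm{AURC}(\widehat g_S\circ S)\le\rho_b\widehat L_b(S)+C\varepsilon_N$.*

*(ii) If $\widehat S\in\mathcal S$ and $\widehat L_b(\widehat S)\le\inf_{\mathcal S}\widehat L_b+\varepsilon_{\rm opt}$, then, with $R=\rho_b(A^*+\varepsilon_{\rm opt})+C\varepsilon_N$,*

$$\mathrm{AURC}(\widehat g_{\widehat S}\circ\widehat S)\le R,\qquad \mathrm{AURC}(\widehat S)\le\Psi(R).$$

We note three consequences. (1) Since $\rho_{b^*}=1$, Algorithm 1 matches the best ensemble up to optimization error and $\widetilde O(\sqrt{T/N})$. The bound does not involve $\kappa$, $\beta$ or any density. (2) The unmodified loss of [1], followed by pooling, is within the factor $\rho_0=1/\log2\approx1.443$. (3) Part (i) holds for whatever the optimizer returns, so the training loss certifies the deployed AURC even at a local minimum.

## 4 Worst-Case Instances

The following instances have $T=2$. They apply to both ensemble families, with the median-based normalization of [1]. They concern the population loss, so more data does not help.

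**Theorem 4** (The constants are exact). *Fix $b\ge0$. For every sufficiently small $m>0$ there is a distribution with an atomless base scorer $s_1$ such that*

$$\mathrm{AURC}(s_1)=(1+o(1))\,\lambda_b\,m\qquad(m\to0),$$

*and the following holds for every $\kappa>0$. Some ensemble with $\|\omega\|_1=\kappa$ has a smaller loss $L_b$ than the constant scorer, and every ensemble $S$ with a smaller loss than the constant scorer satisfies*

$$\overline{\mathrm{AURC}}(S)\ge m,\qquad \mathrm{AURC}(S)\ge\Psi(m).$$

**(1) The shift is necessary.** For $b<b^*$, no monotone post-processing of the learned score improves on the factor $1/\lambda_b>1$. This holds even against a single base scorer.

**(2) Pooling is necessary.** For every fixed $b$, the unpooled ratio $\Psi(m)/(\lambda_bm)$ is unbounded. Together with Theorem 3, these two facts give Table 1.

**(3) A low temperature does not help.** The instance does not depend on $\kappa$. For $\kappa\le1$, it also covers the constraint $\|\omega\|_1\le1$ of [1, Thm. 2]. Hence the density parameter hidden in that theorem cannot be treated as a constant when $\kappa\to0$.

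The failure of the unmodified method does not require weak base scorers.

**Theorem 5** (A Bayes-optimal member can be discarded). *For every sufficiently small $m>0$, there is a distribution on four inputs such that $s_1$ minimizes AURC among all scorers and random abstention has AURC at most $3m$. Yet, for every $\kappa>0$, each $S\in\mathcal S$ with $L_0(S)\le\inf_{\mathcal S}L_0+m^2$ satisfies*

$$\mathrm{AURC}(S)\ge m\sqrt{\log(1/m)} .$$

## 5 Conclusion

We determined the worst-case cost of training an ensemble selector with soft ranks. The cost is independent of the temperature. It is a logarithmic factor for the learned score, and the factor $1/\log2$ after pooling. Shifting the sigmoid by $\log(e-1)$ removes the remaining factor, and no smaller shift does.

## 6 Limitations

Our results are worst-case statements, with sharpness shown as $A^*\to0$. We ran no experiments, and we do not claim that these instances resemble the benchmarks in [1]. The pooled selector is randomized within each pooled block. Finally, the shifted loss is still nonconvex, and we give no efficient method for reaching its global minimum.

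## A Proofs for Theoretical Results

By rescaling the scores, we take $\kappa=1$ throughout.

### A.1 Proof of Theorem 1 (soft-rank inequality)

Assume $m>0$. Put $w=e^{S(x)}$ on $A$ and $w=\infty$ off $A$. For $c>0$ and $x\in A$, define

$$K_c(u)=\frac1{1+cu},\qquad q_c(x)=\mathbb E'K_c(w/w'),\qquad I(c)=\mathbb E[-\mathbb I_A\log q_c].$$

We have $q_c\ge\Pr'(w'\ge w)/(1+c)$, and $\Pr'(w'\ge w)$ is at least the uniform rank of $w$. Hence $I(c)$ is finite.

Raising the scores off $A$ only increases the soft ranks on $A$, so $q_S\le q_{e^b}$ there. It thus suffices to prove

$$I(c)\ge\min\{1,\log(1+c)\}\,\Phi(m).$$

Lemma 6 below gives this at $c=e-1$. It extends to larger $c$ because $I$ is nondecreasing, and to smaller $c$ by Lemma 7. ∎

Both lemmas use the following increasing convex function on $[0,1)$:

$$\ell(t)=-\frac{\log(1-t)}t=\sum_{n\ge0}\frac{t^n}{n+1}.$$

#### A.1.1 Proof of Lemma 6 (critical shift)

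**Lemma 6.** $I(e-1)\ge\Phi(m)$.

*Proof.* Write $K=K_{e-1}$ and $q=q_{e-1}$. We build a second kernel $\widetilde K$ from an actual random ranking, for which the bound is automatic. We then compare the two kernels one unordered pair of inputs at a time.

**Step 1: a random ranking.** Fix $r=0.69$. Let $U$ be an independent uniform variable and $Y=1/(rU)-1$. The survival function of $Y$ is $F(y)=\min\{1,1/(r(1+y))\}$ for $y\ge0$. Define

$$\widetilde K(u)=\exp\mathbb E_Y\log F(uY),\qquad \widetilde q(x)=\mathbb E'\widetilde K(w/w').$$

For $x\in A$, let $Z=\mathbb E'F(Yw/w')=\Pr'(w'Y'>wY)$. Conditionally on $A$, the variable $wY$ is finite and atomless, so $Z$ is uniform on $(1-m,1)$. By Jensen's inequality,

$$\frac{\widetilde q(x)}{\exp\mathbb E_Y\log Z}=\mathbb E'\exp\mathbb E_Y\log\frac{F(Yw/w')}{Z}\le\mathbb E_Y\mathbb E'\frac{F(Yw/w')}Z=1 .$$

Therefore

$$\mathbb E[-\mathbb I_A\log\widetilde q]\ge\mathbb E[-\mathbb I_A\log Z]=\Phi(m).\tag{A.1}$$

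**Step 2: reduction to two scalar inequalities.** Let $\Delta=\widetilde K-K$, so that $\Delta(0)=0$. Steps 3–5 show that $K/\widetilde K$ is bounded and that

$$\Delta(z)\ge0,\qquad \Delta(z)+z^{-1}\Delta(1/z)\ge0\qquad(0<z\le1).\tag{A.2}$$

Granting this, the bound $\log(\widetilde q/q)\ge1-q/\widetilde q$ and symmetrization give

$$\mathbb E\Big[\mathbb I_A\log\frac{\widetilde q}{q}\Big]\ge\frac12\,\mathbb E\Big[\mathbb I_A(x)\mathbb I_A(x')\Big(\frac{\Delta(w/w')}{\widetilde q(x)}+\frac{\Delta(w'/w)}{\widetilde q(x')}\Big)\Big].$$

Both terms are integrable because $|\Delta|/\widetilde K$ is bounded. By symmetry, consider a pair with $z=w'/w\le1$. Its bracket equals

$$\frac{\Delta(z)+\varrho\,\Delta(1/z)}{\widetilde q(x')},\qquad \varrho=\frac{\widetilde q(x')}{\widetilde q(x)} .$$

Since $uF(uY)$ is nondecreasing in $u$, so is $u\widetilde K(u)$. Thus $\widetilde K(zu)\le\widetilde K(u)/z$ for all $u\ge0$, which gives $0\le\varrho\le1/z$. The numerator is affine in $\varrho$, and it is nonnegative at both endpoints by (A.2). Together with (A.1), this proves the lemma.

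**Step 3: closed forms.** Put $t=1-z$, $a=1/e$ and $p=1-a$. Then

$$K(z)=\frac1{e(1-pt)},\qquad z^{-1}K(1/z)=\frac1{e(1-at)} .$$

Also $F(uY)=\min\{1,U/(u+(1-u)rU)\}$. Direct integration gives

$$-\log\widetilde K(z)=\int_0^{z/(1-rt)}\log\frac{z+rtv}{v}\,dv=(1-t)\,\ell(rt),$$

$$-\log\big(z^{-1}\widetilde K(1/z)\big)=\int_0^1\log\frac{1-rtv}{v}\,dv=(1-rt)\,\ell(rt).$$

Hence $\widetilde K(z)/K(z)=e^{f_1(t)}$ and $\widetilde K(1/z)/K(1/z)=e^{f_2(t)}$, where

$$f_1(t)=1+\log(1-pt)-(1-t)\ell(rt)=\sum_{n\ge1}\Big(\frac{r^{n-1}}n-\frac{r^n}{n+1}-\frac{p^n}n\Big)t^n,$$

$$f_2(t)=1+\log(1-at)-(1-rt)\ell(rt)=\sum_{n\ge1}\Big(\frac{r^n}{n(n+1)}-\frac{a^n}n\Big)t^n .$$

Both functions are bounded on $[0,1]$. Since $e^f-1\ge f$, (A.2) follows once we show that, on $[0,1)$,

$$f_1\ge0\qquad\text{and}\qquad D:=(1-at)f_1+(1-pt)f_2\ge0 .$$

**Step 4: $f_1\ge0$.** Since $\sum_{j\ge1}p^j/j=1$,

$$\frac{f_1(t)}{1-t}=\sum_{n\ge0}d_nt^n,\qquad d_n=\sum_{j>n}\frac{p^j}j-\frac{r^n}{n+1}.$$

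The sign of $d_n$ is that of

$$n\log\frac pr+\log\sum_{j\ge1}p^j\,\frac{n+1}{n+j}.$$

This expression is concave in $n$, vanishes at $n=0$, and tends to $-\infty$ because $p<r$. So there is an $n_0$ with $d_n\ge0$ for $n<n_0$ and $d_n<0$ for $n\ge n_0$. It follows that $\sum d_nt^n\ge t^{n_0}\sum d_n$. Letting $t\to1$ in the closed form gives

$$\sum_nd_n=e-1-\ell(r)>1.718-1.698>0.$$

**Step 5: $D\ge0$.** Write $D=\sum D_nt^n$. We have $D_0=0$ and $D_1=1-p-a=0$. For $n\ge2$, collecting terms gives

$$nD_n=r^{n-2}\pi_n-p^{n-1}\Big(p-\frac{na}{n-1}\Big)+a^{n-1}\Big(\frac{np}{n-1}-a\Big),$$

where

$$\pi_n=(1-r)(r-a)+\frac{2r^2}{n+1}-\frac{a+pr}{n-1}.$$

For $n\ge9$, we have $\pi_n\ge0.0998-(1.76-0.148n)/(n^2-1)>0.094$. The subtracted term in $nD_n$ is at most $r^{n-2}(p/r)^7p(p-a)<0.091\,r^{n-2}$, and the last term is positive. Hence $D_n>0$ for $n\ge9$. The remaining values, each within $10^{-4}$, are:

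| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $nD_n$ | 0.0085 | 0.0022 | −0.0015 | −0.0009 | 0.0004 | 0.0012 | 0.0016 |

Only $D_4$ and $D_5$ are negative. Thus $D(t)\ge(D_2+D_4+D_5)t^2\ge0.003\,t^2$ on $[0,1]$. ∎

#### A.1.2 Proof of Lemma 7 (smaller shifts)

**Lemma 7.** *The ratio $I(c)/\log(1+c)$ is nonincreasing on $(0,3]$.*

*Proof.* Let $k=1/(1+c)$ and $\theta=1-k$. Set

$$\mu=\frac1{\ell(\theta)}=\frac{\theta}{\log(1+c)}\in(0,1],\qquad \nu=\mu\,\ell'(\theta)=\frac{\mu/k-1}{\theta}>0 .$$

We must show $\mu I(c)-cI'(c)\ge0$.

For $x\in A$, abbreviate $K=K_c(w/w')$, $q=\mathbb E'K$ and $Q=\mathbb E'K^2$. Since $c\,\partial_cK=-K(1-K)$, we have $-c\,\partial_c\log q=1-Q/q\in[0,1]$. We may therefore differentiate under the expectation:

$$\mu I(c)-cI'(c)=\mathbb E\big[\mathbb I_A\,(-\mu\log q-1+Q/q)\big].$$

We claim that

$$-\mu\log q-1+Q/q\ \ge\ \nu\big(Q-(1+k)q+k\big)=\nu\,\mathbb E'[(1-K)(k-K)].\tag{A.3}$$

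Both sides are affine in $Q\in[q^2,q]$, so it suffices to check the endpoints.

- At $Q=q^2$, the claim reads $(1-q)(\mu\ell(1-q)-1)\ge\nu(1-q)(k-q)$. This is the tangent inequality for the convex function $\ell$ at $\theta$.
- At $Q=q$, it reads $-\mu\log q\ge\nu k(1-q)$. This holds because $-\log q\ge1-q$ and $\nu k=(\mu-k)/(1-k)\le\mu$.

It remains to show that the right side of (A.3) has a nonnegative integral over $A$. Inputs $x'\notin A$ have $K=1$ and contribute zero. For $x,x'\in A$ with $u=w/w'$, the values of $(1-K)(k-K)$ in the two orders sum to

$$\frac{c^2(u-1)}{1+c}\Big(\frac{u}{(1+cu)^2}-\frac1{(u+c)^2}\Big)=\frac{c^2(u-1)^2\big[(u-1)^2+(3-c)(1+c)u\big]}{(1+c)(1+cu)^2(u+c)^2}.$$

This is nonnegative for $c\le3$. ∎

**Remark 8.** The case $b=0$ has a short separate proof, valid for any sigmoid with $\sigma(u)+\sigma(-u)=1$. This symmetry gives $\mathbb E[q_S\mid A]\le1-m/2$, so $\mathbb E[-\mathbb I_A\log q_S]\ge-m\log(1-m/2)$ by Jensen's inequality. Now compare

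$$\frac{\Phi(m)}m=\sum_{n\ge1}\frac{m^n}{n(n+1)}\qquad\text{and}\qquad-\log(1-m/2)=\sum_{n\ge1}\frac{m^n}{n2^n}.$$

The ratio of coefficients, $2^n/(n+1)$, is increasing. So the ratio of the two series is largest at $m=1$, where it equals $1/\log2$.

### A.2 Proof of Theorem 2 (comparison)

Write $E=E_S$, $H=H_S$ and $h=H'$. The function $h$ is nondecreasing, with values in $[0,1]$, and $\overline{\mathrm{AURC}}(S)=\int_0^1h(v)\log(1/v)\,dv$.

**First inequality.** The weight $-\log q_S(x)$ is a nondecreasing function of $S(x)$. It therefore equals $\alpha(V)$ almost surely, for some nonincreasing $\alpha\ge0$. Such an $\alpha$ is a nonnegative mixture of indicators of initial intervals. Since $E\ge H$ and $E(0)=H(0)=0$,

$$L_b(S)=\int_0^1\alpha\,dE\ge\int_0^1\alpha(v)h(v)\,dv .$$

Apply Theorem 1, with input $(x,\xi)$, to $A=\{V>u\}$. It gives

$$\rho_b\int_u^1\alpha(v)\,dv\ge\int_u^1\log(1/v)\,dv\qquad\text{for every }u\in[0,1].$$

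As $h$ is a nonnegative mixture of indicators of the intervals $(u,1)$, we obtain $\rho_b\int\alpha h\ge\overline{\mathrm{AURC}}(S)$.

**Second inequality.** Let $(u_0,u_1)$ be a component of $\{E>H\}$. There $h$ is constant, and $E'\in[0,1]$ has average $h$. Put $X(t)=-\log(u_0+t(u_1-u_0))$. Since $X$ is decreasing,

$$\int_{u_0}^{u_1}E'(v)\log(1/v)\,dv\le(u_1-u_0)\int_0^hX(t)\,dt .$$

The map $s\mapsto X(e^{-s})$ is concave and nonnegative on $[0,\infty)$. Hence $X(t)/\log(1/t)$ is nondecreasing in $t$. Its average under the density $\log(1/t)$ is thus no larger on $(0,h)$ than on $(0,1)$. Since $\int_0^h\log(1/t)\,dt=\Psi(h)$, this says $\int_0^hX\le\Psi(h)\int_0^1X$.

On $\{E=H\}$, we have $E'=h\le\Psi(h)$ almost everywhere. Summing the contributions and applying Jensen's inequality to the concave function $\Psi$ gives

$$\mathrm{AURC}(S)\le\int_0^1\Psi(h(v))\log(1/v)\,dv\le\Psi\big(\overline{\mathrm{AURC}}(S)\big).\qquad∎$$

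### A.3 Proof of Theorem 3 (generalization)

Write $P$ and $P_N$ for population and empirical expectation. Let $\mathcal C$ consist of the sets $\{S>\theta\}$ and $\{S\ge\theta\}$, for $S\in\mathcal S$ and $\theta\in[-\infty,\infty]$, together with their intersections with $\{\eta=1\}$.

**Complexity.** With $z_t=e^{2\gamma_t/\beta}$, each $\tanh$ term equals $(e^{2s_t/\beta}-z_t)/(e^{2s_t/\beta}+z_t)$. So, in either family, $S(x)-\theta$ has the sign of a polynomial of degree at most $T+1$ in the $2T+1$ variables $(\omega,z,\theta)$. Any $n\ge d$ polynomials of degree at most $j$ in $d$ variables have at most $(8ejn/d)^d$ sign vectors [15, Cor. 2.1]. Hence $\mathcal C$ has shatter coefficient $\Pi(n)\le(Cn)^{2T+1}$.

By the relative deviation inequalities [16, Thm. 5.1], with probability at least $1-\delta$, every indicator $J$ of a set in $\mathcal C$ satisfies

$$|PJ-P_NJ|\le\epsilon\sqrt{\max\{PJ,P_NJ\}},\qquad \epsilon=2\sqrt{\frac{\log\Pi(2N)+\log(8/\delta)}N}\le C\varepsilon_N .$$

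Thus $(\sqrt{PJ}-\sqrt{P_NJ})^2\le\epsilon^2$. The left side is convex in $J$, so this bound extends to mixtures of these indicators.

**Uniform convergence of AURC.** Let $S\in\mathcal S$ and let $g$ be nondecreasing. The acceptance probability $J$ of $g\circ S$ at coverage $v$ is a mixture of the indicators of $\{g\circ S>\theta\}$ and $\{g\circ S\ge\theta\}$, for some $\theta$. Both sets lie in $\mathcal C$. Moreover,

$$PJ=v,\qquad P(\eta J)=E_{g\circ S}(v),\qquad P_N(\eta J)=\widehat E_{g\circ S}(P_NJ).$$

The deviations of $J$ and $\eta J$ are each at most $2\epsilon\sqrt v+\epsilon^2$. Both curves are 1-Lipschitz and lie in $[0,v]$ at $v$, so

$$|E_{g\circ S}(v)-\widehat E_{g\circ S}(v)|\le\min\{v,\ 4\epsilon\sqrt v+2\epsilon^2\}\le6\epsilon\sqrt v .$$

Dividing by $v$ and integrating gives

$$|\mathrm{AURC}(g\circ S)-\widehat{\mathrm{AURC}}(g\circ S)|\le12\epsilon.\tag{A.4}$$

**Part (i).** Theorem 2, applied to the empirical distribution, gives $\widehat{\mathrm{AURC}}(\widehat g_S\circ S)\le\rho_b\widehat L_b(S)$. Now use (A.4).

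**Part (ii).** Fix a nonrandom comparator $S$ with $\mathrm{AURC}(S)\le A^*+1/N$, atomless if $b>0$. Its positive multiples $\tau S$ lie in $\mathcal S$. As $\tau\to\infty$,

$$\widehat q_{\tau S}(x_i)\to P_N(S>S(x_i))+\sigma(-b)\,P_N(S=S(x_i)).$$

For $b=0$, this limit is the mean over $\xi$ of the empirical rank of $x_i$. Jensen's inequality then gives $\inf_{\mathcal S}\widehat L_0\le\widehat{\mathrm{AURC}}(S)$.

For $b>0$, the sample almost surely has no ties. The limiting weight of the $j$-th highest point exceeds its value at $b=0$ by $\log\frac{j-1/2}{j-1+\sigma(-b)}$. This is at most $\lambda_b$ for $j=1$, and at most $1/j$ for $j\ge2$.

In both cases, (A.4) gives

$$\inf_{\mathcal S}\widehat L_b\le\widehat{\mathrm{AURC}}(S)+\frac{\lambda_b+\log N}N\le A^*+C\varepsilon_N .$$

Part (i) now yields the first bound. The second follows from Theorem 2, because $\overline{\mathrm{AURC}}(\widehat S)\le\mathrm{AURC}(\widehat g_{\widehat S}\circ\widehat S)$. ∎

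## B Proofs for the Worst-Case Instances

We specify raw scores $\tilde s_1,\tilde s_2\in[-1,1]$. The normalization of [1] is a sigmoid centered at the median. Its scale has a fixed positive floor, and it is bounded above for such scores. Taking $\kappa=1$ as before, every ensemble in either family therefore has the form

$$S=\omega_1g_1(\tilde s_1)+\omega_2g_2(\tilde s_2),\qquad 1/\Lambda\le g_t'\le\Lambda\ \text{ on }[-1,1].$$

The constant $\Lambda\ge1$ does not depend on the distribution or on $\gamma$. Both instances have four cells, $G_+,G_-,B_+,B_-$.

### B.1 Proof of Theorem 4 (exact constants)

Write $K(u)=\sigma(u-b)$ and $k=K(0)=e^{-\lambda_b}$. Constants below depend only on $b$ and $\Lambda$. Let $\zeta$ be a uniform coordinate of the input, independent of the cell. We will choose $\epsilon$ proportional to $m^2$, and then a small $\tau\le1/(4\Lambda^2)$.

| Cell | Probability | $\eta$ | $\tilde s_1$ | $\tilde s_2$ |
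|---|---|---|---|---|
| $G_+$ | $k-2m-\epsilon$ | 0 | $\tau\zeta+\tau$ | 0 |
| $G_-$ | $1-k+m$ | 0 | $\tau\zeta-1$ | 0 |
| $B_+$ | $m$ | 1 | $\tau\zeta$ | $\tau$ |
| $B_-$ | $\epsilon$ | 1 | $\tau\zeta$ | $-1$ |

The first scorer is atomless, and

$$\mathrm{AURC}(s_1)=\int_{k-2m-\epsilon}^{k-m}\log(1/v)\,dv=(1+o(1))\lambda_bm .$$

The constant scorer has loss $L_b(0)=(m+\epsilon)\lambda_b$.

**Case 1: $\omega_2\le2\Lambda^2\omega_1$.** Let $y=\omega_1/(2\Lambda)$ and $x\in B_+$. Every input scores at most $S(x)+y$, and every input in $G_-$ scores at most $S(x)-y$. Also $kK(y)+(1-k)K(-y)\le k$, since this rearranges to $(e^y-1)(1-e^{-b})\ge0$. Hence

$$q_S(x)\le(k-m)K(y)+(1-k+m)K(-y)\le k-m\big(K(y)-K(-y)\big).$$

So $-\log q_S\ge\lambda_b+c_1m\min\{y,1\}$ on $B_+$, for a constant $c_1>0$.

All score differences are at most $2\Lambda(\omega_1+\omega_2)\le Cy$, which gives $q_S\le\min\{1,ke^{Cy}\}$. So $-\log q_S\ge\lambda_b-C_1\min\{y,1\}$ on $B_-$, for a constant $C_1$. With $\epsilon=c_1m^2/C_1$, the two bounds give $L_b(S)\ge L_b(0)$.

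**Case 2: $\omega_2>2\Lambda^2\omega_1$.** Compare an input in $B_+$ with any input outside $B_+$. It gains at least $\omega_2\tau/\Lambda$ from the second scorer and loses at most $2\tau\Lambda\omega_1$ from the first. Thus $B_+$ is ranked strictly first, and $E_S(v)\ge\min\{v,m\}\ge mv$. This gives $\mathrm{AURC}(S)\ge\Psi(m)$. It also gives $H_S(v)\ge mv$, so $\overline{\mathrm{AURC}}(S)\ge m$.

**Beating the constant scorer.** Take $\omega=(0,1)$. Then $q_S\ge(1-\epsilon)ke^{-\Lambda\tau}$ on $B_+$, and $q_S\ge(1-\epsilon)K(1/\Lambda)$ on $B_-$. With $c_2=\log(K(1/\Lambda)/k)>0$,

$$L_b(S)-L_b(0)\le2\epsilon(m+\epsilon)+m\Lambda\tau-c_2\epsilon .$$

This is negative when $m$ is small and $\tau$ is then chosen small enough. ∎

### B.2 Proof of Theorem 5 (Bayes-optimal member)

Let $\epsilon=(\log(1/m))^{-1/2}$. All limits below are as $m\to0$.

| Cell | Probability | $\Pr(\eta=1\mid x)$ | $\tilde s_1$ | $\tilde s_2$ |
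|---|---|---|---|---|
| $G_+$ | $(1-m-\epsilon m)/2$ | $m$ | 1 | 0 |
| $G_-$ | $(1-m-\epsilon m)/2$ | $m$ | 0 | 0 |
| $B_+$ | $\epsilon m$ | 1 | $-1$ | 1 |
| $B_-$ | $m$ | 1 | $-1$ | $-1$ |

The conditional error probability is a nonincreasing function of $\tilde s_1$, so $s_1$ is optimal at every coverage. The AURC of random abstention is the error rate, which is at most $3m$.

First take $\omega=(0,\epsilon^{-1/2})$. On $G_\pm$, we have $q_S\ge(1-2m)/2$. On $B_-$, we have $q_S\to1$. On $B_+$, we have $-\log q_S=O(\epsilon^{-1/2})$, which contributes $o(m)$ to the loss. Hence

$$\inf_{\mathcal S}L_0\le m(\log2+o(1)).$$

Now let $S$ be any ensemble whose loss is within $m^2$ of the infimum. Put $u=\sigma(S(G_+)-S(G_-))-1/2\in[0,1/2)$. Then $q_S(G_\pm)\le(1\mp u)/2+2m$, so

$$L_0(S)/m\ \ge\ \log2-\tfrac12\log(1-u^2)-\log q_S(B_-)-o(1).$$

This forces $u\to0$ and $q_S(B_-)\to1$, uniformly over such $S$.

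Since $S(G_+)-S(G_-)\ge\omega_1/\Lambda$, the first limit gives $\omega_1\to0$. Since $q_S\le\sigma(2\Lambda(\omega_1+\omega_2))$, the second gives $\omega_2\to\infty$. For small $m$ we therefore have $\omega_2/\Lambda>2\Lambda\omega_1$, and $B_+$ is ranked strictly first. Thus

$$\mathrm{AURC}(S)\ge\Psi(\epsilon m)\ge\epsilon m\log(1/m)=m\sqrt{\log(1/m)} .\qquad∎$$
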